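# Vector discrete problems: dimension and worst-case size of the set of $s$-efficient valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emelichev and Pashkevich joined the majority and Pareto optimality principles of an $n$-criteria problem by a parameter $s\in\{1,\dots,n-1\}$. We ask how large the set of $s$-efficient valuations can be. Put $k=\lfloor sn/(s+1)\rfloor$. Let $n$ and $s$ be fixed, and let every scale be cut into $m\to\infty$ intervals. Then the largest number of cells containing an $s$-efficient valuation is $(c+o(1))m^k$. The constant $c$ is found for all $n$ and $s$; for even $n$ it equals $2^{n-k}\binom{n/2}{n-k}$. For Borel sets of valuations in the unit cube, the largest $k$-dimensional Hausdorff measure of the $s$-efficient set equals the largest product of $n-k$ positive integers with sum $n$. This extends the known bound for Pareto antichains to higher codimension.

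## 1 Basic definitions and lemmas

Let $Y\subset\mathbf R^n$, $n\ge2$, be the set of feasible valuations of a vector minimization problem, and let $N_n=\{1,\dots,n\}$. Write $(z)^+$ and $(z)^-$ for the numbers of positive and negative coordinates of a vector $z$. For $s\in N_{n-1}$, Emelichev and Pashkevich [1] define
$$y'\prec_s y\iff s(y'-y)^+<(y'-y)^- ,$$
$$C_s^n(Y)=\{y\in Y:\ \text{no } y'\in Y \text{ satisfies } y'\prec_s y\}.$$
The elements of $C_s^n(Y)$ are called *$s$-efficient*. The value $s=1$ gives majority efficiency, and $s=n-1$ gives the Pareto set.

Lowering $s$ narrows the choice. The subject of this paper is how much narrowing is guaranteed. The Pareto set can fill a hypersurface. What can $C_s^n(Y)$ fill?

For $s=n-1$ the question is well studied. The largest Pareto set with prescribed numbers of criterion values is treated in [2, 3]. Engel, Mitsis, Pelekis and Reiher [4] proved that an antichain in $[0,1]^n$ has $(n-1)$-dimensional Hausdorff measure at most $n$, and Janzer [5] showed that this value is attained. These two papers are the closest to ours. The recent extensions to unions of antichains [6] and to cone orders [7] also concern codimension one. If no criterion has ties, then $C_s^n(Y)$ is one of the dominant skylines of database theory, whose size has been studied in terms of $|Y|$ [8, 9]. We know of no earlier determination of the dimension, or of the two constants below, for general $s$.

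Call a set $E$ an *$s$-antichain* if
$$(y-y')^+\le s(y-y')^-\qquad\text{for all } y,y'\in E. \tag{1}$$
Every set $C_s^n(Y)$ is an $s$-antichain, and $C_s^n(E)=E$ for every $s$-antichain $E$. Throughout, put
$$r=\Big\lceil\frac n{s+1}\Big\rceil,\qquad k=n-r=\Big\lfloor\frac{sn}{s+1}\Big\rfloor .$$
Since $r-1=\lfloor (n-1)/(s+1)\rfloor$, we have
$$s(r-1)\le k\le sr,\qquad k=s(r-1)\iff s+1\ \text{divides}\ n-1. \tag{2}$$

Call a set *$p$-thin* if $(y-y')^+\le p$ for all its points $y,y'$. By (1), every $s$-antichain is $k$-thin. Thinness is preserved by taking the closure and by the coordinatewise rounding $y\mapsto\lfloor y\rfloor$.

Let $t(n,r)$ be the largest product of $r$ positive integers with sum $n$. It is attained when the factors differ by at most one. Let $c(n,s)$ be the coefficient of $\xi^r$ in the polynomial
$$\Phi(\xi)=\begin{cases}(1+2\xi)^{n/2} & \text{if $n$ is even},\\ (1+\xi)(1+2\xi)^{(n-1)/2} & \text{if $n$ is odd and $s+1$ divides $n-1$},\\ (1+3\xi)(1+2\xi)^{(n-3)/2} & \text{otherwise}.\end{cases}$$

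We show that $k$ is the worst-case dimension, that $c(n,s)$ is the sharp constant for counting cells (Theorem 1), and that $t(n,r)$ is the sharp constant for the measure (Theorem 2). Thinness alone gives only the constant $\binom nk$, which is attained by the union of the $k$-dimensional faces of a cube at one vertex. In the Pareto case all three constants equal $n$. In general they differ: for $n=6$, $s=2$ we have $t=9$, $c=12$ and $\binom nk=15$.

For $S\subseteq N_n$ let $\pi_S$ be the projection onto the coordinates in $S$. Put $\bar S=N_n\setminus S$ and $\mathbf 1=(1,\dots,1)$. The first lemma is proved in [4] for $p=n-1$. Our proof is the usual induction for the Sauer–Shelah lemma.

**Lemma 1.** *If $0\le p\le n$ and $A\subset\mathbf R^n$ is finite and $p$-thin, then*
$$|A|\le\sum_{|S|=p}|\pi_SA|.$$

**Proof.** The cases $p=0$ and $p=n$ are trivial. Otherwise we use induction on $n$. Let $A'$ consist of the highest points of $A$ on the lines parallel to the $n$-th axis. Deleting the last coordinate maps $A'$ injectively to a $p$-thin set. So $|A'|$ is at most the sum of the terms with $n\notin S$.

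Let $a,b\in A\setminus A'$ have the same last coordinate. Then $(a-b)^+\le p-1$, because otherwise a point of $A$ lying above $a$ would exceed $b$ in $p+1$ coordinates. Apply the induction hypothesis to each level of the last coordinate and add the results. This bounds $|A\setminus A'|$ by the sum of the terms with $n\in S$. ∎

**Lemma 2.** *Let $d:N_n\to N_n\cup\{0\}$ have no fixed points, and suppose that $d$ takes the value $0$ only if $s+1$ divides $n-1$. Then the multigraph on $N_n\cup\{0\}$ with the $n$ edges $\{j,d(j)\}$ has at most $c(n,s)$ matchings of size $r$.*

**Proof.** Let $\mu(G)$ be the polynomial in $\xi$ that counts the matchings of a multigraph $G$ by size, and let $\preceq$ denote coefficientwise comparison. If the edges of a set $F$ have a common vertex, then
$$\mu(G)\preceq(1+|F|\xi)\,\mu(G-F). \tag{3}$$
Isolated vertices will be ignored. Consider a connected multigraph $G$ with $e$ edges.

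*Case 1. $e$ is even.* Then $\mu(G)\preceq(1+2\xi)^{e/2}$, because the edges split into adjacent pairs (Kotzig's theorem). To obtain the splitting, orient the edges arbitrarily. Reverse paths between vertices of odd indegree until no such vertices remain, and then pair edges with a common head.

*Case 2. $e$ is odd and $G$ is a tree.* Removing a pendant edge gives $\mu(G)\preceq(1+\xi)(1+2\xi)^{(e-1)/2}$.

*Case 3. $e$ is odd and $G$ has exactly one cycle, possibly of length two.* We show by induction on $e$ that
$$\mu(G)\preceq(1+3\xi)(1+2\xi)^{(e-3)/2}.$$
If $G$ is a cycle, split the matchings according to whether they use a fixed edge. Case 1 for paths gives the bound $(1+2\xi)^{(e-1)/2}+\xi(1+2\xi)^{(e-3)/2}$, as required.

Otherwise take a leaf farthest from the cycle, and let $v$ be its neighbour. If $v$ is adjacent to two leaves, remove these two pendant edges. If it is not, and $v$ lies off the cycle, then $v$ has degree two; remove its two edges. In both situations (3) and the induction hypothesis apply. In the remaining situation $v$ lies on the cycle and has degree three. Removing its edges leaves a tree with $e-3$ edges, and (3) and Case 1 apply.

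In the multigraph of the lemma, the component of $0$ is a tree. Every other component has as many edges as vertices, and hence exactly one cycle. Multiplying over the components gives the bound
$$(1+\xi)^a(1+3\xi)^b(1+2\xi)^{(n-a-3b)/2},$$
where $a\le1$, and $a=0$ unless $s+1$ divides $n-1$. The relations
$$(1+3\xi)^2\preceq(1+2\xi)^3,\quad (1+\xi)(1+3\xi)\preceq(1+2\xi)^2,\quad 1+3\xi\preceq(1+\xi)(1+2\xi)$$
show that this bound is $\preceq\Phi$. ∎

The last lemma is due to Nielsen, who states it for independent sets.

**Lemma 3** [10]**.** *A graph on $n$ vertices has at most $t(n,r)$ inclusion-maximal cliques of size $r$.*

## 2 Examples

**Example 1.** *For $m\ge2$ there is a finite $s$-antichain $E\subset[0,m)^n$ with $|\lfloor E\rfloor|=c(n,s)(m-1)^k$.*

Split $N_n$ into blocks, with one block of size $p$ for each factor $1+p\xi$ of $\Phi$. Let $A$ consist of the vectors in $\{0,\dots,m-1\}^n$ that have exactly $r$ zero coordinates, no two of them in one block. Then $|A|=c(n,s)(m-1)^k$.

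Choose distinct numbers $\theta_a\in(0,1)$, $a\in A$, and define $y(a)$ as follows. If $a_i\ge1$, put $y_i(a)=a_i+\theta_a$. If $a_j=0$ and $j$ lies in the block $B$, put
$$y_j(a)=\prod_{i\in B\setminus\{j\}}\frac1{y_i(a)}\quad\text{for } |B|\ge2,\qquad y_j(a)=0\quad\text{for } |B|=1.$$
Thus $\lfloor y(a)\rfloor=a$. Let $E=\{y(a):a\in A\}$.

Let $y=y(a)$ and $y'=y(a')$, where $a\ne a'$, and let $B$ be one of the $r$ blocks in which $a$ has a zero. If $|B|\ge2$, then $\prod_By_i=1\le\prod_By'_i$. Moreover, $y$ and $y'$ differ on $B$, since $\theta_a\ne\theta_{a'}$. So $y_i<y'_i$ for some $i\in B$. If $B=\{j\}$, then either $y_j<y'_j$ or $y_j=y'_j=0$. There is at most one block of size one, so two cases remain.

*Case 1. $y-y'$ has a negative coordinate in all $r$ blocks.* Then $(y-y')^+\le k\le sr$, and (1) holds.

*Case 2. $y-y'$ has a negative coordinate in $r-1$ of the blocks and vanishes on a block of size one.* Again $(y-y')^+\le k$. A block of size one occurs only if $s+1$ divides $n-1$. So $k=s(r-1)$ by (2), and (1) holds.

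For the next two examples split $N_n$ into $r$ blocks whose sizes $n_1,\dots,n_r$ differ by at most one. Then $n_h\le s+1$ and $\prod_h n_h=t(n,r)$. A product $E_1\times\dots\times E_r$ of Pareto antichains $E_h\subset\mathbf R^{n_h}$ is an $s$-antichain. Indeed, in every block on which $y-y'$ is nonzero, this vector has at least one negative coordinate and at most $s$ positive ones. Here a Pareto antichain in $\mathbf R^1$ is a single point.

**Example 2.** *There is an $s$-antichain in $\{0,\dots,m-1\}^n$ with at least $m^k/t(n,r)$ elements.*

Take for $E_h$ a largest level set of the sum of coordinates in $\{0,\dots,m-1\}^{n_h}$. It has at least $m^{n_h-1}/n_h$ elements.

**Example 3.** *There is a Borel $s$-antichain in $[0,1]^n$ whose $k$-dimensional Hausdorff measure is at least $t(n,r)$.*

For every $p\ge2$, Janzer [5, proof of Theorem 2] constructs $p$ disjoint subsets of one Pareto antichain in $[0,1]^p$ such that the projection of the $i$-th subset along the $i$-th axis has measure $1$. These subsets are Borel if the set of full measure in his construction is chosen Borel. Let $E_h$ be their union for $p=n_h$, or a point if $n_h=1$.

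The product of the $E_h$ is a union of $t(n,r)$ disjoint Borel sets, each having a $k$-dimensional coordinate projection of measure $1$. Projections do not increase Hausdorff measure, so the assertion follows.

## 3 The number of occupied cells

The relation $\prec_s$ depends only on the order of the values of each criterion. So we may take the $m$ intervals of every scale to be $[0,1),\dots,[m-1,m)$. Put
$$g_s^n(m)=\max\{\,|\lfloor C_s^n(Y)\rfloor|:\ Y\subset[0,m)^n,\ |Y|<\infty\}.$$

A *box with side $L$* is a product of $n$ sets of size $L$. We use two classical facts.

- **Erdős's theorem** [11]. A subset of $\{0,\dots,m-1\}^n$ containing no box with side $L$ has $O_{n,L}(m^{n-\delta})$ elements, where $\delta=L^{1-n}$.
- **The product Ramsey theorem** [12, Section 5.1]. Given $n$, $\ell$ and a number of colours, there is an $L$ with the following property. If the subboxes with side $2$ of a box with side $L$ are coloured, then all those inside some subbox with side $\ell$ have the same colour.

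**Theorem 1.** *For every $n\ge2$ there are $K,\delta>0$ such that, for all $s\in N_{n-1}$ and $m\ge2$,*
$$c(n,s)(m-1)^k\le g_s^n(m)\le c(n,s)m^k+Km^{k-\delta}.$$

**Proof.** The lower bound is Example 1. Let $E\subset[0,m)^n$ be a finite $s$-antichain, and put $A=\lfloor E\rfloor$. For $x\in\{0,\dots,m-1\}^n$ define
$$\mathcal R(x)=\{R\subseteq N_n:\ |R|=r,\ \pi_{\bar R}x\in\pi_{\bar R}A\}.$$
Lemma 1 gives
$$m^r|A|\le\sum_x|\mathcal R(x)|. \tag{4}$$
For $R\in\mathcal R(x)$ choose $y^R(x)\in E$ with $\lfloor y_i^R(x)\rfloor=x_i$ for all $i\notin R$. Make this choice depend only on $R$ and $\pi_{\bar R}x$. The *type* of $x$ consists of the family $\mathcal R(x)$ and the signs
$$\sigma_{R,j}=\operatorname{sign}\big(\lfloor y^R_j(x)\rfloor-x_j\big),\qquad j\in R\in\mathcal R(x).$$
The number of types is bounded in terms of $n$.

We shall prove the following for a sufficiently large $L=L(n)$: *if all points of a box $X$ with side $L$ have the same type, then their common family $\mathcal R$ has at most $c(n,s)$ members.* By Erdős's theorem, only $O_n(m^{n-\delta})$ points $x$ then have $|\mathcal R(x)|>c(n,s)$, and the theorem follows from (4).

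*Step 1. Comparison of two members of $\mathcal R$.* Let $R,R'\in\mathcal R$, possibly equal, and let $x,x'\in X$. We claim that
$$x_i>x'_i\ \text{ for all } i\notin R\cup R'\quad\Longrightarrow\quad y_j^R(x)\le y_j^{R'}(x')\ \text{ for all } j\in R\cap R'. \tag{5}$$

For $j\in R$ the point $y^R(x)$ does not depend on $x_j$. Hence $\sigma_{R,j}\ne0$, and $\lfloor y_j^R(x)\rfloor$ lies either above the whole $j$-th side of $X$ or below it. So, for all $x,x'\in X$, the vector $y^R(x)-y^{R'}(x')$ has sign $\sigma_{R,j}$ at $j\in R\setminus R'$ and sign $-\sigma_{R',j}$ at $j\in R'\setminus R$.

Put $q=|R\setminus R'|$, and suppose that $p$ of these $2q$ signs are positive. There are $k-q$ indices outside $R\cup R'$. Take first $x_i>x_i'$ for all $i$, and then $x_i<x'_i$ for all $i$. Since $E$ is $k$-thin, we obtain
$$k-q+p\le k,\qquad k-q+(2q-p)\le k.$$
Thus $p=q$. Under the premise of (5), the vector $y^R(x)-y^{R'}(x')$ therefore has $k$ positive coordinates outside $R\cap R'$. It can have no more, which proves (5).

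*Step 2. A homogeneous subbox.* Call $(x,x')$ an *$i$-pair* if $x_i>x'_i$ and $x_h<x'_h$ for all $h\ne i$. For every $i$, a subbox with side $2$ contains exactly one $i$-pair. Colour the subbox by the set of triples $(i,j,R)$, with $j\in R\in\mathcal R$, for which its $i$-pair satisfies
$$y_j^R(x)<y_j^R(x'). \tag{6}$$
By the product Ramsey theorem we may replace $X$ by a subbox with side $2n+1$ in which, for each triple, (6) holds either for all $i$-pairs or for none. In the first case we say that *$i$ controls $j$ in $R$*. Label every side of the new box by $1,\dots,2n+1$ in increasing order. The arithmetic below refers to these labels.

*Step 3. Four properties of control.*

(a) *If $i$ controls $j$ in $R$ and $j\in R'\in\mathcal R$, then $i$ controls $j$ in $R'$.*

Take $x_i=3$, $x'_i=2$, and $x_h=2$, $x'_h=5$ for $h\ne i$. Both $(x,x')$ and $(x+\mathbf 1,x'-\mathbf 1)$ are $i$-pairs. By (5),
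$$y_j^{R'}(x+\mathbf 1)\le y_j^R(x)<y_j^R(x')\le y_j^{R'}(x'-\mathbf 1).$$
From now on we simply say that $i$ controls $j$.

(b) *If $i$ controls $j\in R$, then $i\notin R$.*

Otherwise an $i$-pair has $x'_h>x_h$ for all $h\notin R$. Then (5) with $R'=R$ gives $y_j^R(x')\le y_j^R(x)$, contrary to (6).

(c) *No index controls two elements of the same $R$.*

Suppose that $i$ does, and let $(x,x')$ be an $i$-pair. Then $y^R(x')-y^R(x)$ is positive at these two elements and at the $k-1$ indices outside $R\cup\{i\}$. This contradicts thinness.

(d) *Each $R$ contains at most one element controlled by no index, and contains none unless $s+1$ divides $n-1$.*

Let $v^{(i)}$ have $i$-th coordinate $n$ and all other coordinates $-1$. Then $v^{(1)}+\dots+v^{(n)}=\mathbf 1$. Put
$$x^{(0)}=(n+1)\mathbf 1,\qquad x^{(i)}=x^{(i-1)}+v^{(i)},\quad i\in N_n.$$
All these points lie in the box, and $(x^{(i)},x^{(i-1)})$ is an $i$-pair. If $j\in R$ is controlled by no index, then $y_j^R(x^{(i)})\ge y_j^R(x^{(i-1)})$ for every $i$. So the vector
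$$z=y^R(x^{(0)}+\mathbf 1)-y^R(x^{(0)})$$
has $z_j\ge0$. It is also positive at all $k$ indices outside $R$. If $R$ has $w$ uncontrolled elements, then (1) gives $k\le s(r-w)$. Now (d) follows from (2).

*Step 4. Counting.* Define $d(j)$ for $j\in N_n$ as follows. If $j$ lies in a member of $\mathcal R$, let $d(j)$ be an index controlling $j$, or $0$ if there is none. For the other $j$, choose any $d(j)\in N_n\setminus\{j\}$.

By (b) and (d), the map $d$ satisfies the hypotheses of Lemma 2. By (a)–(d), for every $R\in\mathcal R$ the values $d(j)$, $j\in R$, are distinct and lie outside $R$. Hence the edges $\{j,d(j)\}$, $j\in R$, form a matching of size $r$. Different sets $R$ give different matchings, so $|\mathcal R|\le c(n,s)$. ∎

Theorem 1 counts cells, with no restriction on the values taken inside them. When the values themselves are restricted, we obtain the exact order of growth.

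**Corollary 1.** *If every criterion takes at most $m$ values on $Y$, then $|C_s^n(Y)|\le g_s^n(m)$ and $|C_s^n(Y)|\le\binom nk m^k$. For some such $Y$ we have $|C_s^n(Y)|\ge m^k/t(n,r)$.*

This follows by relabelling the values and using Lemma 1 and Example 2. We do not determine the best constant in this variant.

The theorem of [1] applies to finite sets $Y$ of nonnegative valuations for which $y_i<y'_i$ always implies $(s+1)y_i\le y'_i$. It says that every $s$-efficient valuation then minimizes some linear convolution of the criteria with positive weights. If all values also lie in $\{0\}\cup[1,U]$, then by Corollary 1 at most $\binom nk(2+\log_{s+1}U)^k$ convolutions are needed.

Next we apply the logarithmic grid of Papadimitriou and Yannakakis [13]. For the Pareto set it gives approximations with exponent $n-1$.

**Corollary 2.** *Let $Y\subset[1,U]^n$ be finite, let $\varepsilon>0$, and put $m=\lfloor\log_{1+\varepsilon}U\rfloor+1$. There is a set $T\subseteq C_s^n(Y)$ with $|T|\le g_s^n(m)$ such that every $y\in C_s^n(Y)$ satisfies $y'\le(1+\varepsilon)y$ for some $y'\in T$. For some $Y$, every such $T$ has at least $(m/2)^k/t(n,r)$ elements.*

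For the first assertion, take logarithms to the base $1+\varepsilon$ and keep one $s$-efficient valuation in each occupied cell. For the second, take Example 2 with $\lceil m/2\rceil$ values and replace each value $a$ by $(1+\varepsilon)^{2a}$. Then no valuation approximates another.

## 4 The measure of the efficient set

We now allow $Y$ to be infinite. Let $\mathcal H^k$ denote the $k$-dimensional Hausdorff measure, normalized to agree with the Lebesgue measure $\operatorname{mes}$ on $\mathbf R^k$.

Steps 1 and 2 below carry the approach of [4] over to higher codimension. They use the following facts.

- A coordinatewise monotone function on $\mathbf R^k$ is differentiable almost everywhere [14].
- A map differentiable at every point of a set is Lipschitz on each of countably many subsets covering that set [15, 3.1.8].
- Let $E$ be a Borel set with $\mathcal H^k(E)<\infty$ that is covered, up to an $\mathcal H^k$-null set, by countably many Lipschitz images of subsets of $\mathbf R^k$. Then [15, 3.2.27]
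$$\mathcal H^k(E)\le\sum_{|S|=k}\int|E\cap\pi_S^{-1}(v)|\,dv. \tag{7}$$

The sharp constant comes from Steps 3 and 4.

**Theorem 2.** *For every $n\ge2$, every $s\in N_{n-1}$ and every Borel set $Y\subseteq[0,1]^n$,*
$$\mathcal H^k(C_s^n(Y))\le t(n,r).$$
*Equality holds for some Borel set $Y$. In particular, the largest Hausdorff dimension of $C_s^n(Y)$ for such sets is $k=\lfloor sn/(s+1)\rfloor$.*

**Proof.** By Example 3 only the inequality has to be proved. Below, $S$ runs over the $k$-element subsets of $N_n$.

*Step 1. Reduction to compact sets.* Let $Q\subseteq[0,1]^n$ be compact and $k$-thin. By Lemma 1, $Q$ is covered by at most $\sum_S|\lfloor m\pi_SQ\rfloor|$ cubes with side $1/m$. The number $m^{-k}|\lfloor m\pi_SQ\rfloor|$ is at most the measure of the closed $\sqrt k/m$-neighbourhood of $\pi_SQ$. Letting $m\to\infty$, we get
$$\mathcal H^k(Q)\le\kappa\sum_S\operatorname{mes}(\pi_SQ), \tag{8}$$
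where $\kappa$ depends only on $n$.

Thus the restriction of $\mathcal H^k$ to the closure of $C_s^n(Y)$ is a finite Borel measure. The set $Y\setminus C_s^n(Y)$ is a projection of the Borel set $\{(y,y')\in Y^2:y'\prec_sy\}$, so it is analytic. Hence $C_s^n(Y)$ is measurable. By inner regularity it is enough to bound $\mathcal H^k(E)$ for a compact $s$-antichain $E\subseteq[0,1]^n$.

*Step 2. Reduction to projections.* For $j\notin S$ and $v\in\mathbf R^S$ put
$$f_{S,j}(v)=\sup\big(\{0\}\cup\{y_j:\ y\in E,\ y_i>v_i\ \text{for all } i\in S\}\big).$$
This function is nonincreasing in every variable. For $y\in E$ and $\eta>0$ we have
$$f_{S,j}(\pi_Sy)\le y_j\le f_{S,j}(\pi_Sy-\eta\mathbf 1).$$
The first inequality holds by thinness, and the second by definition.

Choose a Borel set $D_S\subseteq\pi_SE$, of full measure in $\pi_SE$, at whose points all the functions $f_{S,j}$ are differentiable. Exactly one point of $E$ lies over each $v\in D_S$, and its remaining coordinates are $f_{S,j}(v)$. So $E\cap\pi_S^{-1}(D_S)$ is a countable union of Lipschitz images of subsets of $\mathbf R^k$.

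The part of $E$ outside all these sets is Borel, and all its projections $\pi_S$ have measure zero. It is $\mathcal H^k$-null by (8) and inner regularity. Now (7) gives
$$\mathcal H^k(E)\le\sum_S\operatorname{mes}(D_S)=\int_{[0,1]^n}|\mathcal R(x)|\,dx, \tag{9}$$
where
$$\mathcal R(x)=\{R\subseteq N_n:\ |R|=r,\ \pi_{\bar R}x\in D_{\bar R}\}.$$
For $R\in\mathcal R(x)$ let $y^R(x)$ be the unique point of $E$ that agrees with $x$ outside $R$. The map $y^R$ is continuous on its domain and does not depend on the coordinates in $R$.

Fix a family $\mathcal R$ such that $X=\{x:\mathcal R(x)=\mathcal R\}$ has positive measure. By (9) it remains to show that $|\mathcal R|\le t(n,r)$. After removing a null set from $X$, we may assume that every $x\in X$ is a density point of $X$ and satisfies
$$y_j^R(x)\ne x_j\qquad\text{for all } j\in R\in\mathcal R.$$
The latter is possible by Fubini's theorem, since $y_j^R(x)$ does not depend on $x_j$.

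*Step 3. The points $y^R(x)$ agree with one another.* We claim that
$$y_j^R(x)=y_j^{R'}(x)\qquad\text{for } x\in X,\ \ R,R'\in\mathcal R,\ \ j\in R\cap R'. \tag{10}$$
Put $z=y^R(x)-y^{R'}(x)$ and $q=|R\setminus R'|$. The vector $z$ vanishes at the $k-q$ indices outside $R\cup R'$. It is nonzero at the $2q$ indices of the symmetric difference of $R$ and $R'$.

Since $x$ is a density point, there are points $x'\in X$ arbitrarily close to $x$ with $x'_i>x_i$ for all $i$. For a sufficiently close one, the vector $y^R(x')-y^{R'}(x)$ is positive outside $R\cup R'$ and wherever $z$ is positive. Thinness gives $(z)^+\le q$. Exchanging $R$ and $R'$ gives $(z)^-\le q$. So $z$ has no nonzero coordinates besides the $2q$ already found, which proves (10).

*Step 4. Counting.* Form a graph on $N_n$ by joining two indices if they lie in a common member of $\mathcal R$. Every $R\in\mathcal R$ is a clique of this graph. We show that it is a maximal one.

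Suppose that some $i\notin R$ is joined to every $j\in R$, and choose $R_j\in\mathcal R$ containing $i$ and $j$. As $X$ has positive measure, it contains two points $x,x'$ that differ exactly in the $i$-th coordinate. The map $y^{R_j}$ does not depend on that coordinate, so (10) yields
$$y_j^R(x)=y_j^{R_j}(x)=y_j^{R_j}(x')=y_j^R(x')\qquad\text{for all } j\in R.$$
Hence the points $y^R(x)$ and $y^R(x')$ of $E$ differ in exactly one coordinate. This contradicts (1).

Thus $\mathcal R$ consists of maximal cliques of size $r$, and Lemma 3 gives $|\mathcal R|\le t(n,r)$. ∎

At the Pareto end of the scale, Theorem 2 returns the known result for Borel sets. The bound in [4] needs no measurability assumption.

**Corollary 3** [4, 5]**.** *The largest $(n-1)$-dimensional measure of the Pareto set of a Borel set $Y\subseteq[0,1]^n$ equals $n$.*

At the majority end, $c(n,1)=t(n,\lceil n/2\rceil)=2^{\lfloor n/2\rfloor}$, and the two theorems give the following.

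**Corollary 4.** *For fixed $n\ge2$ and $m\to\infty$, the largest number of cells containing a majority efficient valuation is $(1+o(1))(2m)^{\lfloor n/2\rfloor}$. The largest $\lfloor n/2\rfloor$-dimensional measure of the majority efficient set of a Borel set $Y\subseteq[0,1]^n$ equals $2^{\lfloor n/2\rfloor}$.*
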